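\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\title{Tight Sample Complexity of Contextual Learning\\ for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A contextual value distribution produces a value $f(v,x)$ from an observed context $x$ and a hidden random weight vector $v\in[0,1]^d$, where $f$ is known and $\xi$-Lipschitz in $v$. Heuser and Kesselheim asked how many samples are needed to learn the value distribution of a new context within L\'evy distance $\epsilon$ with probability $1-\delta$. Their bound scales as $\epsilon^{-16}\delta^{-2}$. We show that
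\[
O\left(\frac{d\,\ln(\xi\sqrt d/\epsilon)\,\ln(1/\delta)}{\epsilon^4\delta}\right)
\]
samples suffice. This is optimal up to a constant factor, including both logarithms, once $d$ is at least logarithmic in the other parameters. We also determine, up to logarithms, the number of samples per distribution needed to learn an $\epsilon$-optimal policy on $n$ distributions. It is $n^2d/(\epsilon^4\delta)$ for Single-item Revenue Maximization and Pandora's Box, and $nd/(\epsilon^4\delta)$ for Optimal Stopping.
\end{abstract}

\section{Introduction}

A seller who sets prices, or a firm that decides when to end a search, usually knows the relevant distributions only through past data. These data were collected under varying circumstances, and today's circumstances may never have occurred before.

\citet{HK} model this situation by contextual value distributions. Each value is a known function of an observed context and a hidden weight vector, and the distribution of the weight vector is arbitrary. They give polynomial sample bounds for learning such distributions and for solving stochastic optimization problems on them. The polynomials have high degree and come without lower bounds. This leaves the question:
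\begin{quote}
How many samples does contextual learning for stochastic optimization really take?
\end{quote}
We answer it up to a constant factor for the L\'evy metric, and up to logarithmic factors for each of their three applications.

\subsection{A Motivating Problem: Choosing Between Two Prices}

Suppose that a single buyer has value $1/2$ or $1$, and that in each context the higher value has probability $1/2\pm\epsilon$. The sign determines the better price. Finding it takes about $1/\epsilon^2$ samples of that context.

Samples of other contexts need not help. We will see that a distribution over $d$-dimensional weight vectors can set the signs of about $d/\epsilon^2$ contexts independently. If these contexts together have probability a small multiple of $\delta$, the learner sees them rarely but cannot ignore them. This suggests that $d/(\epsilon^4\delta)$ samples are necessary. Our upper bound shows that, up to logarithms, this many samples are enough to learn an arbitrary contextual value distribution.

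\subsection{Main Results and Techniques}

Our main result is the pair of matching bounds in Theorems~\ref{thm:levy} and~\ref{thm:levylow}. The table lists all sample complexities per distribution, for values in $[0,1]$. The earlier bounds are rescaled to total error $\epsilon$ and total failure probability $\delta$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
 & Stated by \citet{HK} & This paper\\
\midrule
L\'evy distance & $O(d\xi^2/(\epsilon^{16}\delta^2))$ & $\Theta\big(d\ln\frac{\xi\sqrt d}{\epsilon}\ln\frac1\delta/(\epsilon^4\delta)\big)$\\
Revenue Maximization & $O(n^{18}d\xi^2/(\epsilon^{16}\delta^2))$ & $\tilde\Theta(n^2d/(\epsilon^4\delta))$\\
Pandora's Box & $O(n^{10}d\xi^2/(\epsilon^{8}\delta^2))$ & $\tilde\Theta(n^2d/(\epsilon^4\delta))$\\
Optimal Stopping & $O(n^{10}d\xi^2/(\epsilon^{8}\delta^2))$ & $\tilde\Theta(nd/(\epsilon^4\delta))$\\
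\bottomrule
\end{tabular}
\end{center}

The upper bounds need neither convexity of $f$ nor continuity in the context, and the L\'evy bound does not depend on the range of $f$. The lower bounds hold under all assumptions of the original model, provided that $d$ is at least logarithmic in the other parameters. The L\'evy bound is tight up to logarithms even for linear $f$ (Proposition~\ref{prop:linear}).

The upper bounds rest on a loss that ignores errors below a tolerance. A weight distribution with $O(\epsilon^{-2}\ln(1/\delta))$ atoms has an error of order $\epsilon$ in most contexts. Under a squared loss these harmless errors would hide the few contexts in which the error is too large. We give a selection rule whose guarantee counts only the error above the tolerance. Errors are measured on a square-root scale, which yields the right dependence on $n$. For the lower bounds we construct weight distributions that realize any pattern of biases of bounded Euclidean norm.

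The lower bound also corrects the earlier statement. For $\xi=1/\sqrt d$ the middle column does not depend on $d$, whereas Theorem~\ref{thm:levylow} shows that $\Omega(d)$ samples are necessary. The step that fails in the earlier proof is the convexity of the capped squared loss as a function of the support points.\footnote{Take one support point $v\in[0,1]$, $f(v,x)=v$, observed value $1$ and caps $\{0,1/2\}$. The loss is $(1-v)^2+(1-\max\{1/2,v\})^2$. Its derivative drops from $-1$ to $-2$ at $v=1/2$.} The claim of computational efficiency made there rests on the same step. Our learner takes exponential time. If one-way functions exist, no polynomial-time learner is possible in this model (Proposition~\ref{prop:hard}).

\subsection{Related Work and Additional Background}

\textbf{Contextual distributions.} The model and the notion of stability are due to \citet{HK}, and we know of no later improvement of their bounds. Like them, we pass to weight distributions of small support and compare distribution functions through ramps. For linear $f$ the model is known as the random coefficient model; see \citet{LYH} for recent work. For binary values our success criterion is that of \citet{KS} for probabilistic concepts. The exponent $4$ is familiar from convex aggregation of $N$ functions, where $m$ samples give squared error about $\sqrt{\ln N/m}$ \citep{Tsy}. \citet{DZ} study aggregation of conditional distributions. Applying Markov's inequality to such a rate costs a factor $\delta^{-2}$, and passing from the squared error of distribution functions to the L\'evy metric costs further powers of $\epsilon$.

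\textbf{Learning optimal policies.} Without contexts, $\tilde\Theta(n/\epsilon^2)$ samples are necessary and sufficient for Revenue Maximization \citep{GHZ} and for Pandora's Box and general strongly monotone problems \citep{GHTZ}. For Optimal Stopping, $\tilde O(1/\epsilon^2)$ samples suffice \citep{JKMS}. We borrow the comparison with a dominating and a dominated distribution from the first two papers, and the reduction to partial sums of errors from the third. Interpreting wrong fair caps as a change of opening costs follows \citet{ACGPT}.

\textbf{Statistical and geometric tools.} Sparsifying a mixture by sampling is Maurey's method, which we use as in the margin bounds of \citet{SFBL}. Selection by pairwise tests follows \citet{Bir} and \citet{BBS}; our version adds a tolerance in each context. Lemma~\ref{lem:signs} is a form of a known fact about random polytopes \citep{GH,LPRT}, proved through halfspace depth as in \citet{HLO}. Building a convex function from a code is an idea of \citet{Fel}. Sparse patterns are known to cost an extra logarithm in classification with noise \citep{MN}.

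\section{Problem Statement}

A known measurable reward function $f:[0,1]^d\times[0,1]^d\to[0,c_{\max}]$ satisfies
\[|f(v,x)-f(v',x)|\le\xi\|v-v'\|_2\quad\text{for all }v,v',x.\]
We write $\Delta=\xi\sqrt d$ and assume $\Delta\ge1$, increasing $\xi$ if necessary. The upper bounds need no other assumption. We call $f$ \textbf{admissible} if it is also jointly convex and $\sqrt d$-Lipschitz in $x$. Admissible functions meet all assumptions of \citet{HK}.

There are unknown weight distributions $V^*=(V_1^*,\dots,V_n^*)$ and an unknown context distribution $X$, all on $[0,1]^d$. For each $i\in[n]$ the learner receives $m$ samples $(x_{ij},y_{ij})$, where $y_{ij}=f(v_{ij},x_{ij})$ and all $x_{ij}\sim X$ and $v_{ij}\sim V_i^*$ are independent. We denote the samples by $S$. For $V=(V_1,\dots,V_n)$, let $D_x^V$ be the product distribution whose $i$-th factor $D_x^{V_i}$ is the law of $f(v,x)$ for $v\sim V_i$. We abbreviate $D_x=D_x^{V^*}$.

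The learner is then shown a new context $x\sim X$. It has one of two tasks.
\begin{enumerate}
\item For $n=1$, output a distribution within L\'evy distance $\epsilon$ of $D_x$. In terms of distribution functions, $d_L(D,E)\le\epsilon$ means that $F_D(z)\le F_E(z+\epsilon)+\epsilon$ and $F_E(z)\le F_D(z+\epsilon)+\epsilon$ for all $z$.
\item For a given optimization problem, output an $\epsilon$-optimal policy $\pi$. This means that the \textbf{regret} $\opt(D_x)-\cR_{D_x}(\pi)$ is at most $\epsilon$. Here $\cR_D(\pi)$ is the expected reward of $\pi$ on $D$, and $\opt(D)$ is its maximum over all policies.
\end{enumerate}
The learner must succeed with probability at least $1-\delta$ over $S$ and $x$. Our lower bounds also apply to randomized learners that know $X$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and $z_+=\max\{z,0\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The notation $\tilde O$ hides factors polylogarithmic in the parameters.

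\section{Defining a Tolerant Loss Function}

We compare product distributions through sums of expectations. A \textbf{test} is a tuple $\phi=(\phi_1,\dots,\phi_n)$ of measurable functions $\mathbb R\to[0,1]$. Its value on $D=D_1\times\dots\times D_n$ is $D(\phi)=\sum_i\E_{D_i}[\phi_i]$. A countable family $\Phi$ of tests defines the pseudometric
\[h(D,E)=\sup_{\phi\in\Phi}\left|\sqrt{D(\phi)}-\sqrt{E(\phi)}\right|\le\sqrt n.\]

\begin{definition}
The \textbf{tolerant loss} of $V$ with tolerance $\eta>0$ is
\[L_\eta(V)=\E_{x\sim X}\left[\left(h(D_x^V,D_x)^2-\eta\right)_+\right].\]
\end{definition}

Our tests are built from the ramps $\psi_t(y)=\min\{1,(y-t)_+/s\}$ of a fixed width $s\in(0,1]$. We use two families.
\begin{itemize}
\item For $n=1$, the family $\Phi_0$ consists of the functions $(1+\psi_t)/2$. Their values lie in $[1/2,1]$, so
\begin{equation}\label{eq:equiv}
\tfrac14\sup_t|\E_D\psi_t-\E_E\psi_t|\le h(D,E)\le\tfrac1{\sqrt8}\sup_t|\E_D\psi_t-\E_E\psi_t|.
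\end{equation}
\item For any $n$, a test in $\Phi_1$ is given by an interval $I\subseteq[n]$ and a function $\psi\in\{\psi_t,1-\psi_t\}$. It has $\phi_i=\psi$ for $i\in I$ and $\phi_i=0$ otherwise.
\end{itemize}
To keep the families countable we take $t$ rational. By continuity, allowing all real $t$ does not change $h$.

\section{Learning a Distribution with Small Tolerant Loss}

All our upper bounds follow from the next theorem.

\begin{theorem}\label{thm:learn}
Let $\eta\in(0,1/2]$ and $\Lambda=d\ln\frac{5n\Delta}{s\eta}$. We can learn $V'$ with $\E_S[L_\eta(V')]\le\eta\delta$ using
\[m=O\left(\frac{\Lambda\ln(1/\delta)}{\eta^2\delta}\right)\ \text{ for }\Phi_0,\qquad m=O\left(\frac{n\Lambda\ln(n/(\eta\delta))}{\eta^2\delta}\right)\ \text{ for }\Phi_1\]
samples per distribution. In particular, $h(D_x^{V'},D_x)^2\le2\eta$ with probability at least $1-\delta$.
\end{theorem}

We first construct a finite set that contains a candidate of small loss. Then we show how to select such a candidate from samples.

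\subsection{Restriction to Finitely Many Candidates}

\begin{lemma}\label{lem:cover}
There is a finite set $\cH$, not depending on $V^*$ or $X$, with $\min_{V\in\cH}L_\eta(V)\le\eta\delta$ and $\ln|\cH|\le nk\Lambda$. Here $k=\lceil\frac1\eta\ln\frac1\delta\rceil$ for $\Phi_0$ and $k=\lceil\frac{16}\eta\ln\frac{24n^4}{\eta^2\delta}\rceil$ for $\Phi_1$.
\end{lemma}

\begin{proof}
Take a regular grid in $[0,1]^d$ with $\lceil4n\Delta/(s\eta)\rceil^d\le e^\Lambda$ points. Rounding $v$ to the grid changes $f(v,x)$ by at most $s\eta/(4n)$, and hence $\psi_t(f(v,x))$ by at most $\eta/(4n)$. Let $\cH$ consist of all $n$-tuples of uniform distributions on multisets of $k$ grid points.

Draw $k$ independent vectors from each $V_i^*$. Let $W$ be the tuple of their empirical distributions, and let $V\in\cH$ be its rounded version. Fix $x$ and put $\rho=h(D_x^V,D_x)$. We show that $\E(\rho^2-\eta)_+\le\eta\delta$. Averaging over $x$ then proves that some outcome $V$ has the required loss.

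For $\Phi_0$, let $K$ be the supremum distance between the distribution functions of $D_x^W$ and $D_x$. Each ramp is an average of indicators of half-lines, so \eqref{eq:equiv} gives $\rho^2\le(K+\eta/4)^2/8\le\max\{K^2,\eta\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas} states that $\Pr[K^2>u]\le2e^{-2ku}$. Therefore
\[\E(\rho^2-\eta)_+\le\int_\eta^\infty2e^{-2ku}\,du=\frac{e^{-2k\eta}}k\le\frac{\eta\delta^2}{\ln2}\le\eta\delta.\]

For $\Phi_1$, first fix a test $\phi$ and let $p=D_x(\phi)$. The variable $kD_x^W(\phi)$ is a sum of independent variables in $[0,1]$ and has mean $kp$. By the Chernoff bound, its upper or lower tail beyond $kq$ has probability at most $e^{-k(q\ln(q/p)-q+p)}\le e^{-k(\sqrt q-\sqrt p)^2}$. With $u=\sqrt\eta/4$ we get
\begin{equation}\label{eq:chernoff}
\Pr\left[\left|\sqrt{D_x^W(\phi)}-\sqrt{D_x(\phi)}\right|>u\right]\le2e^{-k\eta/16}.
\end{equation}
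Now fix $I$ and one of the two ramp types, and let $t$ vary. Both square roots are continuous in $t$, monotone in the same direction, and constant on either side of $[-s,c_{\max}]$. Choose at most $\sqrt n/u+2\le6n/\eta$ values of $t$, including $-s$ and $c_{\max}$, such that $\sqrt{D_x(\phi)}$ changes by at most $u$ between neighbors. If the deviation in \eqref{eq:chernoff} is at most $u$ at these values, it is at most $2u$ for every $t$.

Rounding changes the value of a test by at most $\eta/4$, and so its square root by at most $2u$. A union bound gives $\Pr[\rho^2>\eta]\le(24n^3/\eta)e^{-k\eta/16}\le\eta\delta/n$. Since $\rho^2\le n$, the claim follows.
\end{proof}

\subsection{Selecting a Candidate from Samples}

\begin{lemma}\label{lem:select}
For every countable $\Phi$, finite $\cH$ and $\eta>0$ we can select $V'\in\cH$ from the samples such that
\[\E_S[L_{402\eta}(V')]\le770\min_{V\in\cH}L_\eta(V)+2560\,\frac{\ln|\cH|}m.\]
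\end{lemma}

The rule compares two candidates only in contexts where they differ by much more than the tolerance.

\begin{proof}
For $V,W\in\cH$ let $H(x)=h(D_x^V,D_x^W)$ and $\Gamma=\{x:H(x)^2>200\eta\}$. For $x\in\Gamma$, let $\phi^x$ be the first test in a fixed enumeration of $\Phi$ for which
\[a=\sqrt{D_x^V(\phi^x)},\qquad b=\sqrt{D_x^W(\phi^x)},\qquad r=|a-b|\]
satisfy $r^2\ge H(x)^2/2$. Put $\lambda=(b-a)/(a+b)$. Let $\mu_i$ be the average of the expectations of $\phi_i^x$ under $D_x^{V_i}$ and $D_x^{W_i}$. Define $Z_i(x,y)=\lambda(\phi_i^x(y)-\mu_i)$ for $x\in\Gamma$ and $Z_i(x,y)=0$ otherwise. Let
\[T(V,W)=\frac1m\sum_{i=1}^n\sum_{j=1}^mZ_i(x_{ij},y_{ij}).\]
Then $|Z_i|\le1$ and $T(V,W)=-T(W,V)$. We output a candidate $V'$ that minimizes $\max_WT(V',W)$.

For the analysis, let $V$ minimize $L_\eta$ over $\cH$ and put $\rho(x)=h(D_x^V,D_x)$. Fix $W$ and $x\in\Gamma$, and let $g=\sqrt{D_x(\phi^x)}$. We have $|g-a|\le\rho$, $|\lambda|\le1$ and $|\lambda|(a+b)=r$. With $y$ drawn from $D_x^{V_i^*}$ in the $i$-th term,
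\[\sum_i\E[Z_i\mid x]=\lambda(g^2-a^2)-\frac{r^2}2\le2r\rho+\rho^2-\frac{r^2}2\le5\rho^2-\frac{r^2}4.\]
Since $(p-q)^2\le p+q$ for $p,q\in[0,1]$, and $g^2\le2a^2+2\rho^2$, we also have
\[\sum_i\E[Z_i^2\mid x]\le\lambda^2\left(g^2+\frac{a^2+b^2}2\right)\le2\rho^2+\frac52r^2.\]
On $\Gamma$ we have $6\eta\le H^2/32$ and $r^2/8\ge H^2/16$. Write $\Psi(W)=\E_x[\one_\Gamma H^2]$. Independence and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give
\[\frac{20}m\ln\E_S\,e^{mT(V,W)/20}\le\E_x\left[\one_\Gamma\left(6\rho^2-\frac{r^2}8\right)\right]\le6L_\eta(V)-\frac{\Psi(W)}{32}.\]
Let $\zeta=\max_W\{T(V,W)+\Psi(W)/32\}$. Summing the exponential moments over $W$ and using Jensen's inequality yields
\[\E_S\zeta\le6L_\eta(V)+20\ln|\cH|/m.\]
By the choice of $V'$,
\[-T(V,V')=T(V',V)\le\max_WT(V',W)\le\max_WT(V,W)\le\zeta.\]
Hence $\Psi(V')\le32(\zeta-T(V,V'))\le64\zeta$. Finally, with $H$ and $\Gamma$ taken for the pair $(V,V')$, the triangle inequality gives
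\[h(D_x^{V'},D_x)^2\le2H^2+2\rho^2\le402\eta+2\cdot\one_\Gamma H^2+2(\rho^2-\eta)_+.\]
So $L_{402\eta}(V')\le128\zeta+2L_\eta(V)$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Apply Lemma~\ref{lem:cover} with $\eta/402$ and $\delta/4$, and then Lemma~\ref{lem:select} with $\eta/402$. This gives $\E_S[L_\eta(V')]\le\eta\delta/2+2560\ln|\cH|/m$. So $m\ge5120\ln|\cH|/(\eta\delta)$ suffices, which is the stated bound. The last assertion is Markov's inequality.
\end{proof}

\section{L\'evy Metric}

\subsection{Upper Bound}

\begin{theorem}\label{thm:levy}
Using $m=O\left(\frac{d\ln(\Delta/\epsilon)\ln(1/\delta)}{\epsilon^4\delta}\right)$ samples we can learn a weight distribution $V'$ such that $d_L(D_x^{V'},D_x)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:learn} to $\Phi_0$ with $s=\epsilon$ and $\eta=\epsilon^2/32$. Then $\Lambda=O(d\ln(\Delta/\epsilon))$. With probability at least $1-\delta$, the distributions $D=D_x$ and $E=D_x^{V'}$ satisfy $h(D,E)\le\epsilon/4$. By \eqref{eq:equiv} and $\one\{y>t+\epsilon\}\le\psi_t(y)\le\one\{y>t\}$, for every $t$ we then have
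\[1-F_E(t+\epsilon)\le\E_E\psi_t\le\E_D\psi_t+\epsilon\le1-F_D(t)+\epsilon.\]
The same holds with $D$ and $E$ exchanged.
\end{proof}

For $c_{\max}=1$, integrating this inequality shows that every capped expectation $\E\max\{z,y\}$ is learned within $2\epsilon$. The earlier bound for that task scales as $\epsilon^{-8}\delta^{-2}$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:levylow}
Let $\Delta\ge1$, $\epsilon,\delta\le c$ and $d\ge C\ln\frac\Delta{\epsilon\delta}$. There is an admissible $f$ with $\xi=\Delta/\sqrt d$ and $c_{\max}\le\Delta$ for which every learner needs
\[m=\Omega\left(\frac{d\ln(\Delta/\epsilon)\ln(1/\delta)}{\epsilon^4\delta}\right)\]
samples to reach L\'evy distance $\epsilon$ with probability $1-\delta$.
\end{theorem}

We use two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first provides sign vectors whose mixtures realize any bounded pattern of biases. The second turns a table of values into a reward function.

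\begin{lemma}\label{lem:signs}
If $N\ge144(M+1)^2e^R$, there are $z_1,\dots,z_N\in\{\pm1\}^M$ whose convex hull contains every $a$ with $\|a\|_\infty\le1/2$ and $\|a\|_2^2\le R$.
\end{lemma}

\begin{lemma}\label{lem:table}
Let $d\ge5$ and $q\ge16$ be integers, $b\in(0,1]$, $N\le q^{d/5}$ and $M\le2^d$. For every table $G:[N]\times[M]\to[0,b]$ there are an admissible $f$, weight vectors $v_l$ and distinct contexts $x_j$ with $f(v_l,x_j)=G(l,j)$. Moreover, $f\le15q^2b$, and $f$ is $(15q^2b/\sqrt d)$-Lipschitz in $v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:levylow}]
Set
\[q=\left\lfloor\sqrt{\tfrac\Delta{45\epsilon}}\right\rfloor,\quad R=\tfrac d{10}\ln q,\quad\alpha=6\epsilon,\quad B=\left\lfloor\tfrac R{\alpha^2}\right\rfloor,\quad J=\left\lfloor\tfrac1{4\delta}\right\rfloor,\quad M=BJ,\quad N=\lfloor e^{2R}\rfloor.\]
Then $q\ge16$, $N\le q^{d/5}$, $d/4\le R\le d^2$ and $M\le R/(\epsilon^2\delta)$. The assumption on $d$ therefore gives $M\le2^d$ and $N\ge144(M+1)^2e^R$. Take the vectors of Lemma~\ref{lem:signs}. Apply Lemma~\ref{lem:table} with $b=3\epsilon$ to $G(l,j)=3\epsilon\cdot\one\{z_{l,j}=1\}$. Since $15q^2b\le\Delta$, the function $f$ has the required properties. Let $X$ be uniform on the $M$ contexts.

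Split the contexts into $B$ blocks of size $J$. In each block, independently, mark one context uniformly at random. Let $a_j=\alpha$ for marked contexts and $a_j=0$ for the others. Then $\|a\|_2^2\le R$, so some distribution of $l$ has $\E z_l=a$. Let $V^*$ be the corresponding law of $v_l$. In context $x_j$ the value is $3\epsilon$ with probability $(1+a_j)/2$, and $0$ otherwise.

The two possible distribution functions differ by $3\epsilon$ on $[0,3\epsilon)$. Their L\'evy distance is thus at least $3\epsilon$, and a successful output reveals whether the context is marked. Run the learner on all $M$ contexts with the same samples. In expectation it fails on at most $\delta M\le B/4$ of them. So there is a block whose mark it identifies with probability at least $3/4$.

Condition on the marks of the other blocks. Compare the law of $S$ with the law in which this block has no mark. Their Kullback--Leibler divergence is at most $m\alpha^2/M$, because a sample hits the marked context with probability $1/M$ and then contributes at most $\alpha^2$. This also bounds the conditional mutual information between the mark and $S$. Fano's inequality gives
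\[m\alpha^2/M\ge\tfrac34\ln J-\ln2.\]
Hence $m=\Omega(RJ\ln J/\alpha^4)$, and $R=\Omega(d\ln(\Delta/\epsilon))$.
\end{proof}

The following two complements are proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:linear}
For $f(v,x)=\langle v,x\rangle$, $\epsilon,\delta\le c$ and $d\ge C\ln(1/\epsilon)$, reaching L\'evy distance $\epsilon$ with probability $1-\delta$ takes $\Omega\big(d/(\epsilon^4\delta\ln^6(d/\epsilon))\big)$ samples.
\end{proposition}

\begin{proposition}\label{prop:hard}
Suppose that one-way functions exist. Then there is a polynomial-time computable family of admissible functions, with $c_{\max}=1$ and $\xi=\sqrt d$, that cannot be learned in time polynomial in $d$ for $\epsilon=\delta=1/5$. Here the learner outputs a distribution as a list of atoms and probabilities.
\end{proposition}

\section{Applications}

We now turn to optimization problems and let $c_{\max}=1$. For the new context $x$, write $D=D_x$ for the true product distribution and $E=D_x^{V'}$ for the learned one.

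For a distribution $P$ on $[0,1]$, let $\tilde P$ be the law of $(y-sU)_+$, where $y\sim P$ and $U$ is independent and uniform on $[0,1]$. Then $P$ stochastically dominates $\tilde P$, we have $d_L(P,\tilde P)\le s$, and
\begin{equation}\label{eq:smooth}
\E_P\psi_t=1-F_{\tilde P}(t)\quad\text{for }t\ge0.
\end{equation}
For product distributions we apply this to each factor. The next lemma avoids a union bound over the $n$ factors.

\begin{lemma}\label{lem:sum}
With $\tilde O(d/(\eta^2\delta))$ samples per distribution we can learn $V'$ such that the following holds with probability at least $1-\delta$. There are $u_i\ge\sqrt\eta$ with $\sum_iu_i^2\le2n\eta$ such that, for all $i$ and $t$,
\[\left|\sqrt{F_{\tilde D_i}(t)}-\sqrt{F_{\tilde E_i}(t)}\right|\le u_i\quad\text{and}\quad\left|\sqrt{1-F_{\tilde D_i}(t)}-\sqrt{1-F_{\tilde E_i}(t)}\right|\le u_i.\]
The number of samples depends only logarithmically on $1/s$.
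\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:learn} to each distribution separately, using $\Phi_1$ with $n=1$. Put $u_i^2=\max\{\eta,h(D_i,E_i)^2\}$. Then $\E\sum_i(u_i^2-\eta)\le n\eta\delta$. Markov's inequality and \eqref{eq:smooth} give the claim.
\end{proof}

\subsection{Strongly Monotone and Stable Problems}

Let $\pi_P^*$ denote a designated optimal policy for the product distribution $P$.

\begin{definition}[\citealp{GHTZ,HK}]
A problem is \textbf{strongly monotone} if $\cR_P(\pi_Q^*)\ge\opt(Q)$ whenever each $P_i$ stochastically dominates $Q_i$. It is \textbf{$\gamma$-stable} if $|\opt(P)-\opt(Q)|\le\gamma\max_id_L(P_i,Q_i)$ for all $P,Q$.
\end{definition}

\begin{theorem}\label{thm:monotone}
Consider a strongly monotone and $\gamma$-stable problem, where $\gamma\ge1$.
\begin{enumerate}
\item[(a)] With the number of samples from Theorem~\ref{thm:levy} per distribution, we can learn a policy that is $2\gamma\epsilon$-optimal with probability at least $1-n\delta$.
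\item[(b)] Suppose that all policies have rewards in $[0,1]$. With $\tilde O(n^2d/(\epsilon^4\delta))$ samples per distribution, we can learn a policy that is $\epsilon$-optimal with probability at least $1-\delta$. The dependence on $\gamma$ is logarithmic.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the reduction of \citet{HK}. With probability at least $1-n\delta$ we have $d_L(D_i,E_i)\le\epsilon$ for all $i$. Let $P_i$ have distribution function $\min\{1,F_{E_i}(z+\epsilon)+\epsilon\}$ for $z\ge0$, and $0$ for $z<0$. Then $D_i$ dominates $P_i$ and $d_L(D_i,P_i)\le2\epsilon$. So $\cR_D(\pi_P^*)\ge\opt(P)\ge\opt(D)-2\gamma\epsilon$.

For (b), apply Lemma~\ref{lem:sum} with $s=\epsilon/(2\gamma)$ and $\eta=c\epsilon^2/(n\ln(2n/\epsilon))$, and output $\pi=\pi_{\tilde E}^*$. Assume that the event of the lemma holds. For a distribution $P$ on $[0,1]$ and $a\in\mathbb R$, define
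\[Q_P(a)=\min\left(\left\{z\in[0,1]:\arcsin\sqrt{F_P(z)}\ge a\right\}\cup\{1\}\right).\]
Let $A$ have density $p(a)=\sin2a$ on $[0,\pi/2]$, with $p=0$ elsewhere. Then $\sin^2A$ is uniform, so $Q_P(A)$ has law $P$.

For each $z$, the points $(\sqrt{1-F(z)},\sqrt{F(z)})$ for $\tilde D_i$ and $\tilde E_i$ lie on a quarter circle at distance at most $\sqrt2u_i$. Their angles differ by at most $\pi u_i/2\le2u_i$. Hence
\[Q_{\tilde D_i}(a-2u_i)\le Q_{\tilde E_i}(a)\le Q_{\tilde D_i}(a+2u_i)\le Q_{D_i}(a+2u_i).\]
Let $D_i^-$ be the law of $Q_{\tilde D_i}(A-2u_i)$ and $D_i^+$ the law of $Q_{D_i}(A+2u_i)$. Then $D^+$ dominates $\tilde E$, which dominates $D^-$. These two distributions occur only in the analysis, so the learner need not know the $u_i$.

Next we show that a shift by $w\ne0$ changes the law of $A$ only slightly:
\[\int\left(\sqrt{p(a+w)}-\sqrt{p(a)}\right)^2da\le16w^2+8w^2\left(\ln\tfrac1{|w|}\right)_+.\]
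Indeed, $p$ is $2$-Lipschitz on $\mathbb R$, so the integrand is at most $2|w|$. We use this bound within distance $2|w|$ of $\{0,\pi/2\}$, a set of measure at most $8|w|$. At a point of $[0,\pi/2]$ at distance $t>2|w|$ from $\{0,\pi/2\}$, we have $p\ge t$ and the integrand is at most $4w^2/t$. Everywhere else it is zero.

For $|w|=2u_i$ this squared Hellinger distance is $O(u_i^2\ln(1/\eta))$. Squared Hellinger distance is subadditive over products, does not increase under maps, and bounds the squared total variation distance. So the pairs $(D^+,D)$ and $(D^-,\tilde D)$ each have total variation distance at most $\beta=O(\sqrt{n\eta\ln(1/\eta)})$. For small $c$ we have $\beta\le\epsilon/4$. Using strong monotonicity twice and then stability,
\begin{align*}
\cR_D(\pi)&\ge\cR_{D^+}(\pi)-\beta\ge\opt(\tilde E)-\beta\ge\opt(D^-)-\beta\\
&\ge\opt(\tilde D)-2\beta\ge\opt(D)-2\beta-\gamma s\ge\opt(D)-\epsilon.\qedhere
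\end{align*}
\end{proof}

\subsection{Contextual Single-item Revenue Maximization}

Here $D_i$ is the value distribution of bidder $i$. A policy is a dominant-strategy truthful, ex post individually rational auction with nonnegative payments. Its reward is its revenue, which lies in $[0,1]$. The problem is strongly monotone \citep{DHP} and $O(n)$-stable \citep{BCD}. So Theorem~\ref{thm:monotone}(b) applies.

\begin{corollary}\label{cor:rev}
With $\tilde O(n^2d/(\epsilon^4\delta))$ samples per bidder we can learn an auction that is $\epsilon$-optimal with probability at least $1-\delta$.
\end{corollary}

\subsection{Contextual Pandora's Box}

Box $i$ has a known opening cost $o_i\in[0,1]$ and contains a value drawn from $D_i$. A policy opens boxes adaptively. It earns the largest value seen, or $0$ if it opens nothing, minus the costs paid. Rewards can be as low as $-n$, so we need a separate argument.

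A \emph{fair cap} of box $i$ is a number $\sigma_i$ with $\E_{D_i}(y-\sigma_i)_+=o_i$. By \citet{Wei}, the following policy is optimal. It opens boxes by decreasing fair cap and stops once the best value, initially $0$, is at least every remaining cap.

\begin{theorem}\label{thm:pandora}
With $\tilde O(n^2d/(\epsilon^4\delta))$ samples per box we can learn a policy that is $\epsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} with $s=\eta=\epsilon^2/(288n)$ and assume that its event holds. Let $\sigma_i$ be a fair cap for $\tilde E_i$, and let $\pi$ be the policy with these caps. On $D$, this policy is optimal for the costs $o_i'=\E_{D_i}(y-\sigma_i)_+$.

We have $\E_P(y-\sigma)_+=\int_\sigma^\infty(1-F_P(t))\,dt$, and the distribution functions of $\tilde D_i$ and $\tilde E_i$ agree outside $[0,1]$. By the triangle inequality in $L^2$, the square roots of $o_i$ and $\E_{\tilde D_i}(y-\sigma_i)_+$ differ by at most $u_i$. The latter expectation is within $s$ of $o_i'$. So
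\[w_i:=\left|\sqrt{o_i}-\sqrt{o_i'}\right|\le u_i+\sqrt s\le2u_i,\qquad\|w\|_2\le\sqrt{8n\eta}=\epsilon/6.\]
Let $q_i$ and $q_i^*$ be the probabilities that $\pi$ and the true optimal policy open box $i$ on $D$. Since $\pi$ is optimal for the costs $o'$, its regret for the costs $o$ is at most
\[\sum_iq_i^*(o_i'-o_i)+\sum_iq_i(o_i-o_i').\]
An optimal policy has nonnegative expected reward. Hence $\sum_iq_i^*o_i\le1$ and $\sum_iq_io_i'\le1$. Now $o_i'-o_i\le2w_i\sqrt{o_i}+w_i^2$, so by Cauchy--Schwarz the first sum is at most $2\|w\|_2+\|w\|_2^2\le\epsilon/2$. The second sum is bounded in the same way.
\end{proof}

\subsection{Contextual Optimal Stopping}

The values $y_i\sim D_i$ arrive in the order $1,\dots,n$. A policy may accept one of them on arrival, and it earns that value. Here we save a factor of $n$ by selecting all $n$ weight distributions jointly. The interval tests force their errors to cancel.

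\begin{theorem}\label{thm:stop}
With $\tilde O(nd/(\epsilon^4\delta))$ samples per distribution we can learn a stopping policy that is $\epsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:learn} to all $n$ distributions with $\Phi_1$, $\eta=\epsilon^2/144$ and $s=\eta/n$. Assume that $\rho=h(D,E)\le\sqrt{2\eta}$. Define $\tau_n=0$ and $\tau_{i-1}=\E_{\tilde E_i}\max\{\tau_i,y\}$, so that $1\ge\tau_0\ge\dots\ge\tau_n$. Our policy accepts the first $y_i$ with $y_i\ge\tau_i$. Let
\[e_i=\E_{D_i}(y-\tau_i)_+-(\tau_{i-1}-\tau_i).\]

We first bound the partial sums of the $e_i$. Fix $j$. For $P\in\{D,E\}$, equation \eqref{eq:smooth} gives
\[\sum_{i\le j}\E_{\tilde P_i}(y-\tau_i)_+=\int_0^1\sum_{i\le j:\ \tau_i\le t}\E_{P_i}\psi_t\;dt.\]
The thresholds are monotone, so the inner sum runs over an interval. It is therefore zero or the value of a test in $\Phi_1$. By the triangle inequality in $L^2$, the square roots of the left sides for $D$ and $E$ differ by at most $\rho$. For $E$ the left side is $\tau_0-\tau_j\le1$. Replacing $\tilde D_i$ by $D_i$ changes each term by at most $s$. Hence
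\begin{equation}\label{eq:partial}
\Big|\sum_{i\le j}e_i\Big|\le2\rho+\rho^2+ns\le6\sqrt\eta=\epsilon/2.
\end{equation}

Now take any policy, and let $q_i$ be the probability that it rejects $y_1,\dots,y_{i-1}$ on $D$. Write an accepted value as $\tau_i+(y_i-\tau_i)$. The expected reward is then at most
\[\sum_{i=1}^n\Big((q_i-q_{i+1})\tau_i+q_i\,\E_{D_i}(y-\tau_i)_+\Big)=\tau_0+\sum_{i=1}^nq_ie_i,\]
with equality for our policy. Since $1=q_1\ge\dots\ge q_n\ge0$, the sum $\sum_iq_ie_i$ is a convex combination of the partial sums in \eqref{eq:partial}. So every policy earns at most $\tau_0+\epsilon/2$, and ours earns at least $\tau_0-\epsilon/2$.
\end{proof}

\subsection{Matching Lower Bounds}

Theorem~\ref{thm:monotone}(b) and the three bounds above are optimal up to logarithmic factors.

\begin{theorem}\label{thm:applow}
Let $\epsilon,\delta\le c$ and $d\ge C\ln(n/\epsilon)$. There is an admissible $f$ with $c_{\max}=\Delta=1$ for which learning an $\epsilon$-optimal policy with probability $1-\delta$ takes
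\begin{itemize}
\item $\Omega(n^2d/(\epsilon^4\delta))$ samples per distribution for Revenue Maximization and for Pandora's Box;
\item $\Omega(nd/(\epsilon^4\delta))$ samples per distribution for Optimal Stopping, if $n\ge2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:applow}. It uses $n$ groups of about $d/\epsilon^2$ contexts each. For the first two problems, only one sample in $n$ from a given context is informative, which costs the second factor of $n$.

\appendix

\section{Proofs of Lemmas \ref{lem:signs} and \ref{lem:table}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $K$ be the set of vectors $a$ in the statement. For $a\in K$, let $P_a$ be the product distribution on $\{\pm1\}^M$ with mean $a$. Under $P_a$, each centered coordinate has variance at least $3/4$ and absolute value at most $3/2$. So its fourth moment is at most three times its squared variance.

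For $u\ne0$, the variable $Z=\langle u,z-a\rangle$ therefore satisfies $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $(\E|Z|)^2\ge\E Z^2/3$. As $\E Z=0$, we obtain $P_a[Z>0]\ge(\E Z_+)^2/\E Z^2\ge1/12$. By Cauchy--Schwarz, every closed halfspace $H$ containing $a$ thus satisfies
\[\frac1{144}\le P_a(H)^2\le P_0(H)\prod_j(1+a_j^2)\le P_0(H)e^R.\]

Halfspaces have VC dimension $M+1$. By Sauer's lemma they cut out at most $(2^M+1)^{M+1}\le2^{(M+1)^2}$ subsets of $\{\pm1\}^M$. Draw $z_1,\dots,z_N$ independently from $P_0$. The probability that some halfspace meeting $K$ contains none of them is at most $2^{(M+1)^2}\exp(-Ne^{-R}/144)<1$. So for some outcome every closed halfspace meeting $K$ contains some $z_l$. Then no point of $K$ can be separated from their convex hull.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $p=\lfloor d/2\rfloor\ge2d/5$. A Hamming ball of radius $p/4$ in $\{1/q,2/q,\dots,1\}^p$ has at most $2^pq^{p/4}\le q^{p/2}$ points. Since $N\le q^{p/2}$, we can greedily choose $u_1,\dots,u_N$ in this set at pairwise Hamming distance more than $p/4$. Let
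\[v_l=(u_{l,1},\dots,u_{l,p},u_{l,1}^2,\dots,u_{l,p}^2),\]
padded with a zero if $d$ is odd. Writing $v^{(i)}$ for the coordinates of $v$, define the affine functions
\[g_l(v)=\frac{4q^2}p\sum_{i=1}^p\left(v^{(p+i)}-2u_{l,i}v^{(i)}+u_{l,i}^2\right).\]
Then $g_l(v_{l'})=(4q^2/p)\|u_l-u_{l'}\|_2^2$, which is $0$ for $l'=l$ and at least $1$ otherwise. On the cube we have $g_l\ge-4q^2$. Also $\|\nabla g_l\|_2\le4q^2\sqrt{5/p}\le15q^2/\sqrt d$.

Choose distinct $x_1,\dots,x_M\in\{0,1\}^d$ and set
\[f(v,x)=\max_{l,j}\ G(l,j)\big(1-g_l(v)-\|x-x_j\|_1\big)_+.\]
Since $x_j$ is a vertex, $\|x-x_j\|_1$ is affine on the cube, with a gradient of norm $\sqrt d$. So $f$ is a maximum of affine functions and has the stated Lipschitz constants. It is at most $(1+4q^2)b$. At $(v_l,x_j)$ all terms vanish except the one indexed by $(l,j)$, which equals $G(l,j)$.
\end{proof}

\section{Proof of Theorem \ref{thm:applow}}\label{app:applow}

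We use Assouad's method in the following form. Suppose that the law of $S$ depends on uniformly random signs, and that flipping any one sign changes this law by at most $2/9$ in Kullback--Leibler divergence. By Pinsker's inequality the total variation distance is at most $1/3$. So any guess of a given sign is wrong with probability at least $1/3$. For $\alpha\le1/2$, the divergence between coins with probabilities $(1\pm\alpha)/2$ is at most $4\alpha^2$.

\paragraph{The reward function.}
Let $b=1/3840$, $\alpha=144\epsilon/b\le1/2$ and $M=\lfloor d/(4\alpha^2)\rfloor$. Take $z_1,\dots,z_N$ from Lemma~\ref{lem:signs} with $R=d/4$ and $N=\lceil144(M+1)^2e^R\rceil$. Their convex hull contains $\{\pm\alpha\}^M$. We measure values, costs and regret in units of $b$.

Form a table with rows $(g,l)\in[n]\times[N]$ and columns $(g',j)\in[n]\times[M]$. The entry is $0$ if $g\ne g'$. If $g=g'$, it is $1$ for $z_{l,j}=1$ and $1/2$ for $z_{l,j}=-1$. Add one row with all entries $3/4$, and then one dummy column with all entries $0$. The assumption on $d$ gives $nN+1\le16^{d/5}$ and $nM+1\le2^d$. Lemma~\ref{lem:table} with $q=16$ yields an admissible $f$ with $c_{\max}=\Delta=1$.

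\paragraph{The reduction.}
The dummy context has probability $1-6\delta$. The remaining probability is uniform on a set of \emph{hard} contexts. In each problem below, the value distributions at a hard context are determined by some uniformly random signs. From a policy we will read off guesses of these signs such that
\begin{equation}\label{eq:guess}
\text{regret}\ge\frac\alpha{24}\,W,
\end{equation}
where $W$ is the fraction of wrong guesses. Suppose that each guess is wrong with probability at least $1/3$. Then $W>1/6$ with probability at least $1/5$. In that case the regret in the original units exceeds $b\alpha/144=\epsilon$. So for some choice of signs the learner fails with probability at least $6\delta/5>\delta$.

\paragraph{Optimal Stopping.}
Let $V_1^*$ be the point mass on the extra row. For $g\ge2$, take signs $\theta_g\in\{\pm1\}^M$. Let $V_g^*$ choose a row $(g,l)$ such that $\E z_l=\alpha\theta_g$. The hard contexts are the $(g,j)$ with $g\ge2$.

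At such a context the first value is $3/4$, the $g$-th value has mean $3/4+\alpha\theta_{g,j}/4$, and all others are $0$. Guess $\theta_{g,j}=-1$ exactly if the policy accepts the first value with probability at least $1/2$. A wrong guess implies regret at least $\alpha/8$, so \eqref{eq:guess} holds. Flipping one sign has divergence at most $m\cdot\frac{6\delta}{(n-1)M}\cdot4\alpha^2$. This must exceed $2/9$, so $m=\Omega(nd/(\epsilon^4\delta))$.

\paragraph{The instance for the other two problems.}
Take signs $\theta_{i,g}\in\{\pm1\}^M$ for all $i,g\in[n]$. Let $V_i^*$ choose $g$ uniformly, and then a row $(g,l)$ such that $\E[z_l\mid g]=\alpha\theta_{i,g}$. All $nM$ contexts $(g,j)$ are hard. Fix one of them and abbreviate $\theta_i=\theta_{i,g,j}$. The $i$-th value is
\[1\ \text{ with probability }\frac{1+\alpha\theta_i}{2n},\qquad\frac12\ \text{ with probability }\frac{1-\alpha\theta_i}{2n},\qquad0\ \text{ otherwise}.\]
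Flipping one sign has divergence at most $m\cdot\frac{6\delta}{nM}\cdot\frac{4\alpha^2}n$. So $m=\Omega(n^2d/(\epsilon^4\delta))$ follows once we verify \eqref{eq:guess}.

\paragraph{Pandora's Box.}
Let every opening cost be $3/(4n)$. Opening box $i$ while the best value is $0$ has expected net gain $\alpha\theta_i/(4n)$. Opening it after a nonzero value has expected net gain at most $(1+\alpha-3)/(4n)<0$.

A deterministic policy follows a fixed list $i_1,i_2,\dots$ of boxes as long as it sees only zeros. It earns at most
\[\frac\alpha{4n}\sum_r\theta_{i_r}\left(1-\frac1n\right)^{r-1},\]
with equality if it stops at the first nonzero value. The weights are nonincreasing and at least $1/e$. Compare the policy with the one that lists exactly the boxes with $\theta_i=1$. Each omitted positive box and each listed negative box costs at least $\alpha/(4en)$.

For a randomized policy, guess $\theta_i=1$ exactly if $i$ is listed with probability at least $1/2$. Each wrong guess costs at least $\alpha/(8en)\ge\alpha/(24n)$. This proves \eqref{eq:guess}.

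\paragraph{Revenue Maximization.}
We use virtual values \citep{Mye}. Fix the other bids, and let $a(\cdot)$ be the allocation probability of bidder $i$. By individual rationality and truthfulness, the payments at values $0$, $1/2$ and $1$ are at most $0$, $a(1/2)/2$ and $a(1)-a(1/2)/2$. So the expected revenue is at most $\E\sum_i\varphi_i(y_i)a_i(y)$, where
\[\varphi_i(0)=0,\qquad\varphi_i(1/2)=\frac{-\alpha\theta_i}{1-\alpha\theta_i},\qquad\varphi_i(1)=1.\]
Awarding the item to the highest strictly positive virtual value, with ties broken by index, is a monotone rule. With threshold payments it attains this bound. So the regret of any auction is at least the expectation of the nonnegative quantity $\max_i\varphi_i(y_i)_+-\sum_i\varphi_i(y_i)a_i(y)$.

Consider the profile in which bidder $i$ has value $1/2$ and all others have value $0$. Let $\bar a_i$ be the probability that $i$ wins there. This profile contributes
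\[\frac\alpha{2n}\left(1-\frac1n\right)^{n-1}\big|\bar a_i-\one\{\theta_i=-1\}\big|.\]
Guess $\theta_i=-1$ exactly if $\bar a_i\ge1/2$. Each wrong guess costs at least $\alpha/(4en)$, which proves \eqref{eq:guess}.\qed

\section{Proofs of Propositions \ref{prop:linear} and \ref{prop:hard}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $w=\lceil2\log_2(1/\epsilon)\rceil$, $\alpha=3\epsilon(w+1)\le1/2$, $B=\lfloor d/(2w)\rfloor$ and
\[M=\max\left\{1,\left\lfloor\frac1{2\alpha^2\ln(12B4^w)}\right\rfloor\right\}\le2^w\le\binom{2w}w.\]
Take $B$ disjoint blocks of $2w$ coordinates. In each block choose $M$ distinct binary contexts that have exactly $w$ ones, all inside the block. Spread probability $6\delta$ uniformly over these contexts and put the rest on $x=0$.

Give each chosen context a uniformly random sign $\theta_x$. Let the blocks of $v$ be independent, and set unused coordinates to $0$. Each block has density
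\[1+\alpha\sum_{x\text{ in the block}}\theta_x(-1)^{\langle v,x\rangle}\]
with respect to the uniform distribution on $\{0,1\}^{2w}$. These functions integrate to $1$. Call $\theta$ valid if they are all nonnegative. For $M=1$ every $\theta$ is valid. Otherwise Hoeffding's inequality and a union bound show that $\theta$ is invalid with probability at most $B4^we^{-1/(2M\alpha^2)}\le1/12$.

Every other context of a block has a one outside the support of $x$. Its term therefore vanishes in the marginal of $v$ on that support. Hence
\[\Pr[\langle v,x\rangle=j]=\binom wj2^{-w}\left(1+\alpha\theta_x(-1)^j\right).\]
This formula defines a law of $S$ for invalid $\theta$ too. The two signs give masses at $j=\lfloor w/2\rfloor$ that differ by at least $2\alpha/(w+1)=6\epsilon$. So their distribution functions differ by at least $3\epsilon$ on an interval of length $1$, and a successful output reveals $\theta_x$.

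Flipping one sign has divergence at most $m\cdot\frac{6\delta}{BM}\cdot4\alpha^2$. Suppose that this is at most $2/9$. As in Appendix~\ref{app:applow}, the learner then fails on a chosen context with probability at least $1/3$, on average over all $\theta$. So for some valid $\theta$ its failure probability is at least $6\delta(1/3-1/12)>\delta$. Thus $m=\Omega(BM/(\alpha^2\delta))$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
If one-way functions exist, there is a pseudorandom function family $P_u:\{0,1\}^d\to\{0,1\}$ with keys $u\in\{0,1\}^d$ \citep{GGM,HILL}. Let
\[f(v,x)=\max_{u,w\in\{0,1\}^d}P_u(w)\left(\tfrac12-\|v-u\|_1-\|x-w\|_1\right)_+.\]
As in Lemma~\ref{lem:table}, this function is admissible, with $\xi=\sqrt d$. Only the vertex nearest to $(v,x)$ can contribute, so $f$ is computable in polynomial time.

Let $V^*$ be the point mass at a random key $u$, and let $X$ be uniform on $\{0,1\}^d$. Then $D_x$ is the point mass at $P_u(x)/2$. The two possible point masses have L\'evy distance $1/2$. A polynomial-time learner would therefore predict $P_u(x)$ from random examples with probability at least $4/5$. For a truly random function this probability is at most $1/2+m2^{-d}$. This contradicts pseudorandomness.
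\end{proof}

\end{document}
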